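# Optimal Slopes for Robust Upper Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Upper Bound (RUB) of Bertsimas, Boix, Villalobos Carballo and den Hertog certifies a ReLU network on an $L_1$ ball. It has one free slope per neuron, which is set by a heuristic. We ask whether an efficient method can certify everything that the best slopes certify. Optimizing the slopes is not a way to do so: with two hidden layers this is complete for the existential theory of the reals, and the best certified radius is NP-hard to approximate within any polynomial factor. Nevertheless, at every fixed depth, one linear program of polynomial size is sound and at least as tight as all choices of slopes. The size of this program is exponential in the depth, and our main result shows that such growth is essentially unavoidable. Under the Learning with Errors assumption, networks that RUB certifies with suitable slopes cannot be efficiently distinguished from networks that have adversarial examples. The slopes then act as a secret key to the robustness of the network.

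## 1 Introduction

Robustness of a neural network is usually certified by an upper bound on its worst margin over a ball of inputs. Many such bounds have free parameters. Every value of the parameters is safe, but some values certify much more than others.

RUB (Bertsimas et al., 2021) is a bound of this kind for the $L_1$ ball in $\mathbb R^M$. It keeps each ReLU exact where an upper estimate is needed, and replaces it by a line of slope $t_j\in[0,1]$ where a lower estimate is needed. The result is convex, so it can be maximized by checking the $2M$ vertices of the ball. No intervals for the hidden neurons are computed.

The bound is stated with an infimum over the slopes, but the method freezes them at the activation pattern of the clean input. This can lose a great deal. For the margin $-1-[y]^+$ at the input $x=1$, the frozen slope certifies radius $2$, while slope $0$ certifies every radius. We therefore ask: *can an efficient method certify everything that the best slopes certify?* We give three results.

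- *Optimizing the slopes is intractable.* With two hidden layers, deciding whether certifying slopes exist is $\exists\mathbb R$-complete, and the best radius is NP-hard to approximate. This holds even for networks whose exact robustness is easy to decide.

- *At fixed depth the answer is still yes.* For $L$ layers of width $n$, a linear program with $O(Mn^{L-1})$ variables and constraints gives a valid bound that is never larger than the infimum over the slopes.

- *At general depth the answer is no.* Under Learning with Errors (LWE), no sound polynomial-time verifier of any kind certifies all that RUB can. If LWE is exponentially hard, even time $2^{o(L/\log^2L)}$ times a polynomial is insufficient. On the same networks the linear program takes time $2^{O(L\log L)}$.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4, 5 and 6 prove the three results. The lemmas are proved in Appendix A.

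## 2 Previous Works on the Complexity of Certification

Finding an adversarial example is NP-complete (Katz et al., 2017), even at width four with one input (Bournez et al., 2026), and the smallest $L_1$ perturbation is hard to approximate (Weng et al., 2018). Verifiers therefore use relaxations, whose limits in tightness are studied by Salman et al. (2019) and Mao et al. (2024). Behl et al. (2021) exploit the vertices of a simplex to tighten them. Xu et al. (2021) tune the slopes of CROWN (Zhang et al., 2018) by gradient descent. We know of no earlier result on the complexity of the slopes of RUB.

The class $\exists\mathbb R$ consists of the problems that reduce to solving polynomial equations and inequalities over the reals. It contains NP. It arises in network training (Abrahamsen et al., 2021) and in verification with uncertain weights (Wurm, 2026). In Section 4 the weights are fixed, and the hardness comes from sharing parameters, as it does for parametric Markov decision processes (Junges et al., 2021). Section 5 removes the sharing with the sequence form of Koller et al. (1994).

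Undetectable backdoors (Goldwasser et al., 2022; see also Bogdanov et al., 2026) are a known cryptographic obstacle to certification. Our lower bound has two additional requirements:

(i) *The robust networks must have certificates in one prescribed weak format*, a single evaluation of RUB.

(ii) *The certificate must enter only through the slopes*, because the verifier sees the weights.

The strategy of hiding a secret key in a proof comes from proof complexity (Krajíček and Pudlák, 1998; Bonet et al., 2000). Arteche et al. (2024) carry it out with LWE for the strong system $\mathrm{TC}^0$-Frege. To fit a key into RUB we borrow two more ideas. The first is to introduce variables for products of literals (Sherali and Adams, 1990; Atserias and Bonet, 2004). The second is the inductive proof, in degree three, that an integer linear form avoids half-integers (Grigoriev et al., 2002).

## 3 The Slope Optimization Problem

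Consider a network with rational parameters,
$$z^1(y)=W^1y+b^1,\qquad z^\ell(y)=W^\ell[z^{\ell-1}(y)]^++b^\ell\quad(2\le \ell\le L),$$
whose hidden layers have width at most $n$, where $n\ge2$. The scalar output $f=z^L$ is the score of a wrong class minus that of the correct class. Let $\mathcal B=\{y:\|y-x\|_1\le\rho\}$, and let $V$ be its set of $2M$ vertices. The network is *robust* if $f^\star:=\max_{\mathcal B}f\le0$.

Given slopes $t$, one number in $[0,1]$ per hidden neuron, define *upper and lower values* by $\overline z^1=\underline z^1=z^1$ and
$$
\begin{aligned}
\overline z^{\ell}&=[W^\ell]^+[\overline z^{\ell-1}]^+-[-W^\ell]^+(t_\ell\odot\underline z^{\ell-1})+b^\ell,\\
\underline z^{\ell}&=[W^\ell]^+(t_\ell\odot\underline z^{\ell-1})-[-W^\ell]^+[\overline z^{\ell-1}]^++b^\ell.
\end{aligned}\tag{1}
$$
This is the recursion in Appendix B of Bertsimas et al. (2021), whose functions $g^\ell$ with $r=1$ and $r=-1$ are $\overline z^\ell$ and $-\underline z^\ell$. With $\overline f=\overline z^L$, put
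$$B(t)=\max_{v\in V}\overline f(v),\qquad B^\star=\min_tB(t).$$

**Lemma 1** (Bertsimas et al., 2021). *For all slopes, $\overline f$ is convex and $\overline f\ge f$. Hence $f^\star\le B(t)$, and $B(t)$ is nondecreasing in $\rho$.*

We will use (1) term by term. The output $[z]^+$ of a neuron has upper value $[\overline z]^+$ and lower value $t\underline z$, and a negative weight exchanges the two. In particular,
$$\text{the upper value of } -[-F]^+ \text{ is } t\,\overline F. \tag{2}$$
The same rules apply to networks with skip connections, where both values of an input coordinate equal that coordinate. Such connections are only a convenience.

**Lemma 2.** *A network with skip connections can be converted in polynomial time into one without them, with the same depth, the same function on $\mathcal B$, and the same $B^\star$ at every radius up to $\rho$. If $x=0$ and only input coordinates skip layers, the conversion only adds relay neurons with outputs $y_i+\rho$.*

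Our question allows any algorithm, whether or not it looks for slopes.

**Definition 3.** A verifier, possibly randomized, receives a network, $x$ and $\rho$. It is *sound* if it accepts with probability at most $1/3$ whenever $f^\star>0$. It *matches RUB* if it accepts with probability at least $2/3$ whenever $B^\star\le0$.

## 4 Optimal Slopes for Two Hidden Layers

With one hidden layer, $\overline f(v)$ is affine in $t$, so computing $B^\star$ is a linear program. One more layer changes this completely.

**Theorem 4.** *For networks with two hidden layers:*

*(a) Deciding whether $B^\star\le0$ is $\exists\mathbb R$-complete.*

*(b) Given $R\ge1$ in binary, it is NP-hard to distinguish the case in which some slopes certify radius $R$ from the case in which no slopes certify radius $1$.*

*Both statements hold for networks that are concave on the ball and for which $f^\star$ is computable in polynomial time.*

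**Proof.** For membership in $\exists\mathbb R$, guess $t$ and all the values (1) at all vertices.

For hardness we use ETR-INV, which is $\exists\mathbb R$-complete (Abrahamsen et al., 2022). It asks whether equations of the forms $X=1$, $X+Y=Z$ and $XY=1$ have a solution in $[1/2,2]$. Substitute $X=(1+3\xi)/2$ and give each product a new variable. We obtain a system in $\xi\in[0,1]^k$ consisting of affine equations $G_e(\xi)=0$ and product equations $\xi_{p_1}\xi_{p_2}=\xi_{p_3}$. We may assume that every variable occurs.

Take an input $y_e$ for each affine equation and inputs $y_p,y_p',y_p''$ for each product equation. Let $x=0$. Define linear forms $a_0,\dots,a_k$ by the identity
$$a_0(y)+\sum_i\xi_ia_i(y)=\sum_eG_e(\xi)y_e+\sum_p\big(\xi_{p_3}y_p+\xi_{p_1}y'_p+\xi_{p_2}y''_p\big).$$
With first-layer neurons $h_p=[y_p]^+$, $h'_p=[y'_p]^+$ and $h''_p=[-y_p-y'_p]^+$, let
$$f=a_0-\sum_i[-a_i]^++\sum_p\Big([-h_p-h'_p-h''_p]^+-h'_p-[h_p+y''_p]^+\Big).\tag{3}$$
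The neurons $[-h_p-h_p'-h_p'']^+$ vanish identically. The remaining terms are concave, and maximizing their sum over the ball is a linear program.

Write $\xi_i$ for the slope of $[-a_i]^+$. Write $\alpha_p,\alpha_p',\alpha_p''$ for the slopes of $h_p,h_p',h_p''$, and $\beta_p$ for that of $[h_p+y_p'']^+$. Then
$$
\begin{aligned}
\overline f={}&\sum_eG_e(\xi)y_e+\sum_p\Big((\xi_{p_3}-\alpha_p\beta_p)y_p+(\xi_{p_1}-\alpha'_p)y'_p+(\xi_{p_2}-\beta_p)y''_p\Big)\\
&+\sum_p\big[(\alpha''_p-\alpha_p)y_p+(\alpha''_p-\alpha'_p)y'_p\big]^+ .
\end{aligned}\tag{4}
$$
If $\xi$ solves the system, the choice $\alpha_p=\alpha_p'=\alpha_p''=\xi_{p_1}$ and $\beta_p=\xi_{p_2}$ gives $\overline f\equiv0$.

Conversely, suppose that $B(t)\le\varepsilon$ at radius $1$. The second line of (4) is nonnegative, so each coefficient in the first line is at most $\varepsilon$ in absolute value. Adding the values at opposite vertices bounds each coefficient in the second line by $2\varepsilon$ in absolute value. Thus $|\alpha_p-\xi_{p_1}|\le5\varepsilon$ and $|\beta_p-\xi_{p_2}|\le\varepsilon$, so
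$$|G_e(\xi)|\le\varepsilon,\qquad|\xi_{p_3}-\xi_{p_1}\xi_{p_2}|\le7\varepsilon.\tag{5}$$
Taking $\varepsilon=0$ and applying Lemma 2 proves (a).

For (b), encode positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978), by equations $\xi_i\xi_i=\xi_i$ and $\xi_i+\xi_j+\xi_l=1$. Use the network $f-1/50$, and apply Lemma 2 at radius $R$. A satisfying assignment certifies radius $R$. If radius $1$ is certified, then (5) holds with $\varepsilon=1/50$, so each $\xi_i$ is within $14\varepsilon$ of $\{0,1\}$. After rounding, every clause sum is an integer within $43\varepsilon<1$ of $1$. The formula is therefore satisfiable. ∎

Applied to $\xi^2=1/2$, the construction gives a rational network that RUB certifies only with irrational slopes.

The construction also covers CROWN. For a neuron with computed bounds $l<0<u$, CROWN uses $tz\le[z]^+\le u(z-l)/(u-l)$. It treats the other neurons exactly, and obtains each bound by substituting these lines back to the input.

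**Corollary 5.** *If each neuron has one slope that is shared by all back-substitution passes, deciding whether CROWN can certify a network with two hidden layers and skip connections is $\exists\mathbb R$-hard.*

**Proof.** Use (3) at radius $1$. Every pre-activation other than $-h_p-h'_p-h''_p$ takes both signs. The latter has $l<0$ and $u=\max(|\alpha_p''-\alpha_p|,|\alpha_p''-\alpha_p'|)$. If some such $u$ is positive, the final affine bound is positive at $y=0$. Otherwise the final bound is the first line of (4). Certification is thus equivalent to the vanishing of all coefficients in (4). ∎

## 5 A Tighter Bound for Fixed $L$

Theorem 4 does not prevent a verifier from matching RUB, since it may compute a number between $f^\star$ and $B^\star$. We obtain one by letting the slope of a neuron depend on the path through which the output uses it.

A *path* $\pi$ starts at the output neuron and descends one layer at a time, ending at any neuron. Let $w_\pi$ be the product of its weights. Let $z_\pi$ and $b_\pi$ be the pre-activation and the bias of its last neuron. The trivial path $o$ has $w_o=1$ and $z_o=f$. Every other path has a parent $\pi^-$, obtained by deleting its last neuron.

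Introduce variables $r_\pi$ for all paths, and $u_{\pi,v}$ for $\pi\ne o$ and $v\in V$. Abbreviate
$$a_{\pi,v}=\begin{cases}r_\pi w_\pi z_\pi(v)&\text{if $\pi$ ends in layer }1,\\[2pt] r_\pi w_\pi b_\pi+\sum_{\tau:\,\tau^-=\pi}u_{\tau,v}&\text{otherwise.}\end{cases}$$
Define $B^{\rm LP}$ as the minimum of $\max_va_{o,v}$ subject to $r_o=1$ and, for all $\pi\ne o$ and $v\in V$,
$$
\begin{aligned}
&r_\pi=r_{\pi^-},\quad u_{\pi,v}\ge a_{\pi,v},\quad u_{\pi,v}\ge0&&\text{if }w_\pi\ge0,\\
&0\le r_\pi\le r_{\pi^-},\quad u_{\pi,v}\ge a_{\pi,v}&&\text{if }w_\pi<0.
\end{aligned}
$$
This is a linear program with $O(Mn^{L-1})$ variables and constraints.

**Theorem 6.** *Every network satisfies $f^\star\le B^{\rm LP}\le B^\star$. Hence a deterministic sound verifier matches RUB in time $n^{O(L)}$ times a polynomial in the input length.*

**Proof.** Take a feasible solution, and write a point of the ball as a convex combination $y=\sum_v\mu_vv$. We show, from layer 1 upward, that
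$$\sum_v\mu_va_{\pi,v}\ge r_\pi w_\pi z_\pi(y),\qquad \sum_v\mu_vu_{\pi,v}\ge r_{\pi^-}w_\pi[z_\pi(y)]^+\quad(\pi\neq o).$$
The first inequality is an equality in layer 1. In higher layers it follows by summing the second inequality over the children of $\pi$. If $w_\pi\ge0$, the second follows from the first and $u_{\pi,v}\ge\max(a_{\pi,v},0)$. If $w_\pi<0$, it follows from the first and $r_\pi z\le r_{\pi^-}[z]^+$. At $\pi=o$ we get $f(y)\le\max_va_{o,v}$, so $f^\star\le B^{\rm LP}$.

Now fix slopes $t$, and let $t_\pi$ be the slope of the last neuron of $\pi$. Set
$$
\begin{aligned}
r_\pi&=r_{\pi^-},&u_{\pi,v}&=r_\pi w_\pi[\overline z_\pi(v)]^+&&\text{if }w_\pi\ge0,\\
r_\pi&=t_\pi r_{\pi^-},&u_{\pi,v}&=r_\pi w_\pi\underline z_\pi(v)&&\text{if }w_\pi<0.
\end{aligned}
$$
By (1), $a_{\pi,v}$ equals $r_\pi w_\pi\overline z_\pi(v)$ in the first case and $r_\pi w_\pi\underline z_\pi(v)$ in the second. The solution is therefore feasible and has value $B(t)$. ∎

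## 6 A Lower Bound for General $L$

We now show that no sound verifier can match RUB efficiently at all depths. For a dimension $d$, let $q$ be the least prime above $d^3$, and let $N=2(d+1)\lceil\log_2q\rceil$. An *LWE pair* is $(A,\beta)$ with $\beta=As+e\bmod q$. Here $A\in\mathbb Z_q^{N\times d}$ and $s\in\mathbb Z_q^d$ are uniform, and the entries of $e$ are independent $\mathcal N(0,d)$ variables rounded to integers.

**Assumption 6.1.** *No randomized polynomial-time algorithm distinguishes LWE pairs from uniform pairs with constant advantage.*

These are standard parameters. By Regev (2009), such a distinguisher would yield a quantum polynomial-time algorithm that approximates the length of the shortest vector of every lattice within a polynomial factor.

**Theorem 7.** *There is a polynomial-time map from pairs $(A,\beta)$ to networks and balls, with $L=O(d\log^2d)$ and polynomially bounded integer parameters, such that with probability $1-2^{-\Omega(d)}$:*

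*(a) an LWE pair gives $f^\star\ge2$;*

*(b) a uniform pair gives $B^\star\le-1$.*

*Under Assumption 6.1, therefore, no sound polynomial-time verifier matches RUB. If the pairs cannot be distinguished in time $2^{o(d)}$, then no sound verifier matches RUB in time $2^{o(L/\log^2L)}$ times a polynomial in the input length.*

We first treat a general system $E_1(\sigma)=\dots=E_r(\sigma)=0$ in $\sigma\in\{0,1\}^m$. Each $E_j$ is affine, with integer coefficients of absolute value at most $H$.

A *rounding certificate* consists of $\lambda\in\mathbb Q^r$, $u\in\mathbb Z^m$ and an odd integer $c^*$, all with entries at most $H$ in absolute value, such that
$$\sum_j\lambda_jE_j(\sigma)=(2u^\top\sigma-c^*)+\nu(\sigma),\qquad|\nu|\le\tfrac12\ \text{ on }\{0,1\}^m.\tag{6}$$
It proves that the system has no solution, because $2u^\top\sigma-c^*$ is odd.

Call a quantity *small* if it is bounded by a fixed polynomial in $m,r,H$, independent of the system and of the certificate. The proof has three steps.

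- *Step #1 - Lift the cube.* We place $\{0,1\}^m$ on the boundary of an $L_1$ ball so that cubic polynomials become affine functions.
- *Step #2 - Store the certificate in the slopes.* We build one network, from the system alone, in which RUB can follow any rounding certificate.
- *Step #3 - Encode LWE.* LWE pairs give solvable systems, and uniform pairs give systems with rounding certificates.

### 6.1 Step #1 - Lift the cube

A *literal* is one of the $2m$ functions $\sigma_i$ and $1-\sigma_i$. The network has one input $y_\tau$ for each ordered triple $\tau$ of literals. Let $\chi_\tau$ be the product of the triple, and let $y(\sigma)=(\chi_\tau(\sigma))_\tau$. Since $\sum_\tau\chi_\tau=m^3$, all these points lie in the ball $\mathcal B$ with $x=0$ and $\rho=m^3$.

For an affine function $g(y)$, write $\widehat g(\sigma)=g(y(\sigma))$. Conversely, let $P$ be a function of degree at most three on the cube. Take its unique multilinear expansion and replace each nonconstant monomial by one fixed coordinate $y_\tau$ that represents it, repeating literals if necessary. This gives an affine function $\langle P\rangle$, which depends linearly on $P$ and satisfies $\widehat{\langle P\rangle}=P$. All identities between polynomials below are identities on the cube.

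An upper value passes through a ReLU unchanged when it is nonnegative. The next lemma supplies such values.

**Lemma 8.** *In each of the following cases there is an affine $g$ with small coefficients such that $\widehat g=Q$ and $g\ge0$ on $\mathcal B$.*

*(a) $Q=l\cdot(C+P)$, where $l$ is a literal, $P$ has degree at most two and multilinear coefficients at most $\Gamma$ in absolute value, and $C\ge(m^2+1)\Gamma$ is small.*

*(b) $Q$ is a product of two affine functions of $\sigma$ that have small coefficients and are nonnegative on the cube.*

For a small list $\mathcal E$ of affine functions of $\sigma$ with small coefficients, let $\mathcal G(\mathcal E)$ consist of all $y_\tau-\langle\chi_\tau\rangle$ and all $\langle l\,l'E\rangle$, where $l,l'$ are literals and $E\in\mathcal E$. Define the one-layer penalty
$$Z(\mathcal E)=-K\sum_{g\in\mathcal G(\mathcal E)}\big([g]^++[-g]^+\big).$$
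Its slopes let us rewrite an upper value using the equations in $\mathcal E$.

**Lemma 9.** *(a) $Z(\mathcal E)$ vanishes at $y(\sigma)$ if $E(\sigma)=0$ for all $E\in\mathcal E$.*

*(b) Let $g$ be affine with $\widehat g=\sum_{E\in\mathcal E}Q_EE$, where each $Q_E$ has degree at most two, and suppose that $g$ and the $Q_E$ have small coefficients. If $K$ exceeds a small threshold, some slopes make the upper value of $Z(\mathcal E)$ equal to $g$.*

### 6.2 Step #2 - Store the certificate in the slopes

**Theorem 10.** *From the system and $H$ one can construct, in time polynomial in $m,r,H$, a network with $L=2m+2$ and small integer parameters such that:*

*(a) if the system has a solution, then $f^\star\ge2$;*

*(b) from any rounding certificate one can compute, in polynomial time, slopes with $B(t)\le-1$.*

**Proof.** For $0\le i\le m$, let $I_i$ be the set of odd integers $c$ with $|c|\le(2m-2i+1)H$. Set $F_{0,c}=c^2-1$ for $c\in I_0$. For $i\ge1$ and $c\in I_i$, set
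$$F_{i,c}=-C+Z(\emptyset)+\sum_{a\in\{0,1\}}\Big[\,C+Z(\{\sigma_i-a\})-\sum_{c'\in I_{i-1}}[-F_{i-1,c'}]^+\Big]^+.\tag{7}$$
The output is
$$f=2+Z(\{E_1,\dots,E_r\})-4\sum_{c\in I_m}[-F_{m,c}]^+.\tag{8}$$
We call the two large brackets in (7) *branches*, and the neurons $[-F]^+$ *selectors*. Every occurrence of a penalty or a selector uses fresh neurons, and so has its own slopes. Each $F_{i,c}$ is built once and feeds all of its selectors.

At stage $i$, the selectors and the penalties inside the branches form layer $2i-1$. The branches and the outer penalties form layer $2i$. The neurons of (8) form layer $2m+1$. Only inputs skip layers, and Lemma 2 removes these connections. The size is polynomial. The small integers $C$ and $K$ are fixed below.

*Proof of (a).* Evaluate the network at $y(\sigma)$, where $\sigma$ is a solution. We claim that every $F_{i,c}$ is nonnegative. This holds for $i=0$. If it holds for $i-1$, all selectors in (7) vanish. By Lemma 9(a), the outer penalty vanishes and the branch $a=\sigma_i$ equals $C$. The other branch is nonnegative, which proves the claim. Equation (8) now gives $f(y(\sigma))=2$.

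*Proof of (b).* Given a certificate, define
$$P_{i,c}(\sigma)=\Big(2\sum_{j\le i}u_j\sigma_j-c\Big)^2-1,\qquad c\in I_i.$$
The coefficients of these polynomials have a small bound $\Gamma$ that is valid for all certificates. Fix a small integer $C\ge(m^2+1)\Gamma$. We choose slopes, stage by stage, so that
$$\overline F_{i,c}=\langle P_{i,c}\rangle\quad\text{on }\mathcal B.\tag{9}$$
This holds for $i=0$.

Let $i\ge1$, $c\in I_i$ and $a\in\{0,1\}$. Put $c_a=c-2au_i$, which lies in $I_{i-1}$, and put $Q_a=C+P_{i-1,c_a}$. Let $l_a$ be the literal that equals $1$ exactly when $\sigma_i=a$.

In branch $a$, give slope $1$ to the selector for $c_a$ and slope $0$ to the other selectors. By (2) and the induction hypothesis, the upper value of the pre-activation of this branch, apart from its penalty, is $\langle Q_a\rangle$.

Lemma 8(a) gives an affine $g_a\ge0$ on $\mathcal B$ with $\widehat g_a=l_aQ_a$. We have
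$$l_aQ_a-Q_a=\pm(\sigma_i-a)Q_a.$$
By Lemma 9(b), the penalty of the branch can therefore take the upper value $g_a-\langle Q_a\rangle$. The branch then has upper value $[g_a]^+=g_a$ on $\mathcal B$.

Since $P_{i,c}=P_{i-1,c_a}$ whenever $\sigma_i=a$,
$$\widehat g_0+\widehat g_1=l_0Q_0+l_1Q_1=C+P_{i,c}.$$
Lemma 9(b) with $\mathcal E=\emptyset$ lets the outer penalty take the upper value $\langle P_{i,c}\rangle+C-g_0-g_1$. This proves (9).

It remains to choose the slopes in (8). Give slope $1$ to the selector for $c^*$ and slope $0$ to the others. Apart from the penalty, the upper value of $f$ is then $\langle2+4P_{m,c^*}\rangle$. Write $T=2u^\top\sigma-c^*$. By (6),
$$2+4P_{m,c^*}=4T^2-2=-1-(1-2\nu)(1+2\nu)+4(T-\nu)\sum_j\lambda_jE_j .$$
Lemma 8(b) gives an affine $g\ge0$ on $\mathcal B$ with $\widehat g=(1-2\nu)(1+2\nu)$. By Lemma 9(b), the last penalty can take the upper value $-1-g-\langle2+4P_{m,c^*}\rangle$. Then $\overline f=-1-g\le-1$ on $\mathcal B$.

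Every function passed to Lemma 9 has small coefficients that do not depend on $K$. One small integer $K$ therefore works for all certificates. The proofs of Lemmas 8 and 9 give the slopes explicitly. ∎

### 6.3 Step #3 - Encode LWE

**Proof of Theorem 7.** Represent the entries of $A$ and $\beta$ in $\{0,\dots,q-1\}$. Consider the $N$ integer equations
$$As+e-qk-\beta=0.\tag{10}$$
Write each unknown as a fixed integer offset plus a binary number with $O(\log d)$ bits. Choose the ranges so that:

- each $s_i$ covers $[0,q-1]$;
- each $k_j$ covers $[-1,dq]$;
- each $e_j$ covers $[-d,d]$ and stays within $[-2d,2d]$.

Then (10) is a system in $m=O(d\log^2d)$ bits $\sigma$. Apply Theorem 10, with $H$ a sufficiently large fixed power of $d$.

For an LWE pair, $\|e\|_\infty\le d$ except with probability at most $2Ne^{-d/2}$. In that event (10) has a solution within the chosen ranges. This proves (a).

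For a uniform pair, let $X$ count the nonzero $w\in\{0,1\}^N$ with
$$w^\top A\equiv0,\qquad w^\top\beta\equiv(q+1)/2\pmod q.\tag{11}$$
Two distinct nonzero binary vectors are linearly independent over $\mathbb Z_q$. The events counted by $X$ are therefore pairwise independent, and each has probability $q^{-d-1}$. Hence
$$\operatorname{Var}X\le\mathbb EX,\qquad \mathbb EX=(2^N-1)q^{-d-1}\ge q^d.$$
By Chebyshev's inequality, such a $w$ exists with probability at least $1-q^{-d}$.

Given $w$, write $2w^\top\beta=qc_0+1$ with $c_0$ odd, and take $\lambda=2w/q$. Then
$$\lambda^\top(As+e-qk-\beta)=2\Big(\frac{w^\top A}{q}s-w^\top k\Big)-c_0+\frac{2w^\top e-1}{q}.$$
The expression in parentheses equals $u^\top\sigma+u_0$ with integer coefficients. Put $c^*=c_0-2u_0$, which is odd, and let $\nu$ be the last fraction. For large $d$,
$$|\nu|\le\frac{4dN+1}{q}\le\frac12 .$$
All entries of $\lambda$, $u$ and $c^*$ are polynomially bounded in $d$. They form a rounding certificate, which proves (b).

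A sound verifier that matches RUB thus accepts uniform pairs with probability at least $2/3-o(1)$, and LWE pairs with probability at most $1/3+o(1)$. It is a distinguisher. The networks have size polynomial in $d$, and $L/\log^2L=O(d)$, which gives both statements about running time. ∎

**Corollary 11.** *Under Assumption 6.1, one can sample in polynomial time a network together with slopes satisfying $B(t)\le-1$, so that without the slopes no polynomial-time algorithm distinguishes it, with constant advantage, from the networks of Theorem 7(a).*

**Proof.** Draw a uniform nonzero $w\in\{0,1\}^N$, and then a uniform pair subject to (11). Its density relative to a uniform pair is $X/\mathbb EX$. The total variation distance between the two is therefore at most $(\mathbb EX)^{-1/2}\le q^{-d/2}$. Theorem 10(b) computes the slopes from $w$. ∎

## 7 Conclusions

The full strength of RUB is available in polynomial time at every fixed depth, although optimizing its slopes is already $\exists\mathbb R$-complete with two hidden layers. At general depth, assuming LWE, it is available to someone who holds the slopes but not to an efficient verifier that sees only the weights. If slopes are learned during training, they should therefore be published with the model.

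Theorems 4, 6 and 10 are unconditional. The running-time bounds of Theorem 7 depend on LWE. Our hard networks are constructed, and we make no claim that trained networks behave like them. Theorem 7 also concerns verifiers that must reach the same radius as RUB. We leave open whether a constant fraction of that radius can be certified in polynomial time at all depths.

## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 1

Suppose that $\underline z\le z\le\overline z$, with $\underline z$ concave and $\overline z$ convex. Then $t\underline z\le[z]^+\le[\overline z]^+$, where the left side is concave and the right side is convex. By (1), the same properties hold in the next layer. Finally, a convex function attains its maximum over $\mathcal B$ at a vertex. ∎

### A.2 Proof of Lemma 2

Let $h$ be an input coordinate or a neuron output that skips layers. Choose $D$ to bound the absolute upper and lower values of $h$, for all slopes and all $y\in\mathcal B$. Propagating absolute values gives such a $D$ of polynomial bit length. For an input coordinate with $x=0$, take $D=\rho$.

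Carry $h$ through each skipped layer as $[h+D]^+-D$. This preserves the function on $\mathcal B$. If all relay slopes are $1$, it also preserves all upper and lower values there.

Other relay slopes cannot help. Let primes denote values in the new network, and suppose that $\overline h'\ge\overline h$ and $\underline h'\le\underline h$. Then
$$[\overline h'+D]^+-D\ge\overline h,\qquad t(\underline h'+D)-D\le t(\underline h+D)-D\le\underline h.$$
The rules (1) preserve these two inequalities as well. By induction, $\overline f'\ge\overline f$ on $\mathcal B$ when the original neurons keep their slopes. ∎

### A.3 Proof of Lemma 8

We first write $Q=\sum_\tau\gamma_\tau\chi_\tau$ with small $\gamma_\tau\ge0$.

In case (a), each nonconstant monomial of $P$ is a product of two literals, since $\sigma_i=\sigma_i\sigma_i$. Write the constant $C+P(0)$ as
$$\frac{C+P(0)}{m^2}\sum_{l',l''}l'l'',$$
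where the sum is over ordered pairs of literals. The factor in front is at least $\Gamma$, so all combined coefficients are nonnegative. Now multiply by $l$.

In case (b), an affine function equals its minimum on the cube plus a nonnegative combination of literals. Since $1=\sigma_1+(1-\sigma_1)$, both factors of $Q$ are nonnegative combinations of literals. Multiply them together, and then by $\sigma_1+(1-\sigma_1)$.

In either case, let $\gamma=\max_\tau\gamma_\tau$ and
$$g(y)=\sum_\tau\gamma_\tau y_\tau+\gamma\Big(\rho-\sum_\tau y_\tau\Big).$$
Then $\widehat g=Q$. At the vertex with $y_\tau=\rho$ the value of $g$ is $\gamma_\tau\rho$, and at the vertex with $y_\tau=-\rho$ it is $(2\gamma-\gamma_\tau)\rho$. Both are nonnegative, so $g\ge0$ on $\mathcal B$. ∎

### A.4 Proof of Lemma 9

In (a), every member of $\mathcal G(\mathcal E)$ vanishes at $y(\sigma)$.

For (b), the two neurons associated with a member $g'\in\mathcal G(\mathcal E)$, with slopes $t$ and $t'$, contribute the upper value $K(t'-t)g'$. We can thus obtain any linear combination of $\mathcal G(\mathcal E)$ with coefficients in $[-K,K]$. It suffices to express $g$ as a combination with small coefficients.

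Write each $Q_E$ as $\sum_{l,l'}\gamma_{E,l,l'}\,l\,l'$ with small coefficients, and put
$$h=g-\sum_{E,l,l'}\gamma_{E,l,l'}\langle l\,l'E\rangle=h_0+\sum_\tau h_\tau y_\tau.$$
The $h_\tau$ are small and $\widehat h=0$. By linearity of $\langle\cdot\rangle$,
$$h=h-\langle\widehat h\rangle=\sum_\tau h_\tau\big(y_\tau-\langle\chi_\tau\rangle\big).$$
The last two displays give the required expression for $g$. ∎
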